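# A low-storage derivative-free method for constrained monotone equations and its linear convergence rate under a Hölder error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral gradient projection methods solve monotone equations with convex constraints while storing only a few vectors. They converge linearly if the mapping is locally Lipschitz continuous and satisfies a local error bound. We show that linear convergence with this amount of storage does not require Lipschitz continuity, and that an error bound of any Hölder order suffices. For a continuous monotone mapping on $\mathbb R^n$ with a zero in the feasible set, we construct a deterministic derivative-free method that converges to the solution of least norm. If an error bound of order $q\ge1$ holds near that solution, the convergence is $R$-linear in the number of evaluations, and every sufficiently small error $\varepsilon$ is reached with $O(qn\log(1/\varepsilon))$ bits of storage. For subanalytic data the error bound is automatic. The result is asymptotic: the number of evaluations carries a factor $2^{\mathrm{poly}(n)}$, and the storage bound applies once $\log(1/\varepsilon)$ exceeds both a polynomial in $n$ and a threshold depending on the problem.

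**Keywords:** constrained equations; derivative-free method; low storage; Hölder error bound; linear convergence

## 1 Introduction

This paper is concerned with the system of constrained equations

$$F(x)=0,\qquad x\in C, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone and $C\subseteq\mathbb R^n$ is closed and convex. As in [1], we call this problem CES$(F,C)$ and write $C^*$ for its solution set.

Projection methods for (1), such as those of Wang *et al.* [2] and Yu *et al.* [3], use values of $F$ and projections in place of derivatives. Liu and Duan [1] asked whether a spectral gradient projection method, which stores only a few vectors, can have a linear rate. They proved such a rate for two methods under the conditions

$$c\operatorname{dist}(x,C^*)\le\|F(x)\|,\qquad \|F(x)-F(y)\|\le L\|x-y\| \tag{2}$$

near the limit of the iterates, together with strong monotonicity or global Lipschitz continuity. Later rate results, such as that of Zhao *et al.* [4], still use both conditions in (2). Convergence without local Lipschitz continuity is studied by Sun *et al.* [5]. Lee and Wright [6] obtain superlinear rates under Hölder error bounds with exponents in a restricted range, using approximations of the Jacobian.

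Cutting-plane methods need no Lipschitz condition. The ellipsoid method applies to monotone problems and reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ steps for fixed $n$ [7, 8]. However, it stores an $n\times n$ matrix at the working precision. Woodworth and Srebro [9] raised the question of how much storage fast cutting-plane methods require, and lower bounds were proved by Marsden *et al.* [10] and Blanchard [11].

The closest upper bound known to us is due to Blanchard, Zhang and Jaillet [12]. For $1\le p\le n$, they solve convex feasibility problems with $O((n^2/p)\log(1/\varepsilon))$ bits and $(O((n/p)\log(1/\varepsilon)))^p$ oracle calls. With the storage of a few vectors, that is, $O(n\log(1/\varepsilon))$ bits, their bound on the number of calls is of order $\log^n(1/\varepsilon)$. Their bound gives a linear rate only with quadratic storage.

Can one have both a linear rate and the storage of a few vectors when (2) fails? We show that one can. The Lipschitz condition is removed, and no other modulus of continuity replaces it. Strong monotonicity is not needed, and the error bound is weakened to

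$$c\operatorname{dist}(x,C^*)^q\le\|F(x)\|+\operatorname{dist}(x,C)$$

near the limit of our iterates, with arbitrary and unknown $q\ge1$. For sufficiently small $\varepsilon$, the method reaches error $\varepsilon$ with $2^{\mathrm{poly}(n)}q\log(1/\varepsilon)$ evaluations and $O(qn\log(1/\varepsilon))$ bits. At high accuracy, the same construction lowers the power of $\log(1/\varepsilon)$ in the low-storage bound of [12] from $n$ to $1$. Unlike the rates in [1], our rate depends on the dimension, and we do not claim $Q$-linear decrease of the distance to $C^*$.

The method replaces the scalar spectral step size by a metric that is never stored. This metric is a sum of $\mathrm{poly}(n)$ rank-one terms, which are recomputed by evaluating $F$ again at old points. Two facts make this possible:

- The old points can be chosen so that each is determined by the earlier terms and a short key.
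- Each point can be rebuilt from its least significant digits upward, so that all nested reconstructions together fit into the space of a few vectors.

We also use several classical tools: Browder–Tikhonov regularization, shallow ellipsoid cuts [13], Babai's rounding [14], division by a geometric series [15], and the recomputation of intermediate digits familiar from space-bounded computation.

Section 2 states the method and proves global convergence. Section 3 establishes the rate and the storage bound. Section 4 discusses their sharpness, and Section 5 concludes.

## 2 Algorithm and convergence analysis

Norms are Euclidean or spectral, and $\|x\|_H=\sqrt{x^\top Hx}$ for a positive definite matrix $H$. The $l$th coordinate of $x$ is $[x]_l$. Logarithms are to base 2. From now on, the constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute. Our standing assumptions are:

(A1) $C^*\ne\emptyset$.

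(A2) $F$ is continuous, and $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathbb R^n$.

The analysis in [1] also uses monotonicity outside $C$, since its trial points need not be feasible. Under (A1) and (A2), the set $C^*$ is closed and convex. We denote its element of least norm by $x^*$.

Let $P_C$ be the projection onto $C$, and put

$$\Phi_\mu(x)=F(x)+x-P_C(x)+\mu x .$$

For $\mu>0$, this mapping is continuous and strongly monotone with modulus $\mu$. Such a mapping is a bijection of $\mathbb R^n$ [16, Theorem 6.4.4]. Its zero $x(\mu)$ satisfies $\|x(\mu)\|\le\|\Phi_0(0)\|/\mu$.

Every positive definite $H$ factors as $H=U^\top\operatorname{diag}(d_1,\dots,d_n)U$, with $U$ unit upper triangular. Set $\lambda_l(H)=\lceil\frac12\log d_l\rceil$. Then

$$\|x\|_H^2=\sum_l d_l[Ux]_l^2,\qquad \sqrt{d_l}\le2^{\lambda_l(H)}<2\sqrt{d_l}. \tag{3}$$

The number $d_l$ is the minimum of $\|x\|_H^2$ subject to $[x]_l=1$ and $[x]_t=0$ for $t>l$. Also, $\prod_l d_l=\det H$. Hence $H\preceq H'$ implies

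$$\lambda_l(H)\le\lambda_l(H'),\qquad \sum_l\bigl(\lambda_l(H')-\lambda_l(H)\bigr)\le\frac12\log\frac{\det H'}{\det H}+n. \tag{4}$$

The inner algorithm has one integer parameter $\Delta\ge\Delta^*(n)$, where $\Delta^*$ is a fixed, sufficiently large polynomial. This choice ensures each of the finitely many inequalities of the form $\mathrm{poly}(n)\log\Delta\le\Delta$ used below. Put

$$\Gamma=2^\Delta,\qquad T=16n^3\Delta,\qquad m=32n^4,\qquad \tau=\frac1{16n}.$$

The algorithm has access to a fixed mapping $g$ such that, for some unknown $\bar x$ and all $z$,

$$\|\bar x\|\le1,\quad g(z)\in2^{-4T}\mathbb Z^n,\quad\|g(z)\|\le2,\quad\langle g(z),z-\bar x\rangle\ge-2^{-3T}\|z-\bar x\|. \tag{5}$$

It maintains a list of *records* $(z_i,a_i)$, $i=1,2,\dots$, which define

$$H_j=I+\sum_{i=1}^ja_ia_i^\top .$$

We set $z_0=0$ and $H_0=I$. The algorithm also maintains an ellipsoid $E(p,W)=\{p+Wy:\|y\|\le1\}$. To *cut with* $v\neq0$ means to form

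$$u=\frac{W^\top v}{\|W^\top v\|},\qquad p^+=p-\tau Wu,\qquad W^+=(1+4\tau^2)W(I-\tau uu^\top), \tag{6}$$

and to replace $p,W$ by approximations of $p^+,W^+$. These approximations have entries in $\Gamma^{-6n}\mathbb Z$ and errors of norm at most $\Gamma^{-5n}$.

**Algorithm 2.1**

Step 0. Start with the empty list and $s=0$.

Step 1. Let $o$ minimize $\|x\|^2+\sum_{i\le s}\langle a_i,x-z_i\rangle^2$. With $U$ the triangular factor of $H_s$, put

$$B=2\Gamma\,U^{-1}\operatorname{diag}\bigl(2^{-\lambda_1(H_s)},\dots,2^{-\lambda_n(H_s)}\bigr),\qquad (p,W)=(0,I).$$

Step 2. While $\|p\|>2$, cut with $v=p$. Then put $\hat x=o+Bp$ and $j=s+1$.

Step 3. Let $U$ be the triangular factor of $H_{j-1}$. For $l=n,\dots,1$, take $[z_j]_l$ to be the largest multiple of $2^{-\lambda_l(H_{j-1})}\Gamma^{-2}$ with $[U(z_j-\hat x)]_l\le0$. If

$$\|g(z_j)\|_{H_{j-1}^{-1}}\le2^{-T}\Gamma^{-2},$$

return $z_j$. Otherwise choose the integer $e_j$ for which $a_j=2^{e_j}g(z_j)$ satisfies

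$$\Gamma\le\|a_j\|_{H_{j-1}^{-1}}<2\Gamma. \tag{7}$$

Step 4. If $\|W^\top B^\top a_j\|>1/2$, cut with $v=B^\top a_j$, delete all records with index above $s$, and go to Step 2.

Step 5. Append $(z_j,a_j)$ to the list. If $j<s+n$, increase $j$ by one and go to Step 3. Otherwise put $s=j$ and go to Step 1.

The method for CES$(F,C)$ calls Algorithm 2.1 with doubling precision.

**Algorithm 2.2**

Step 0. Choose an integer $\Delta_0\ge\Delta^*(n)$ with $\|\Phi_0(0)\|\le2^{2n^3\Delta_0}$. Put $k=0$.

Step 1. Put $\Delta=2^k\Delta_0$, $T=T_k=16n^3\Delta$, and $\mu=\mu_k=2^{-T_k/8}$. Let $g(z)\in2^{-4T}\mathbb Z^n$ be a fixed approximation, with error at most $2^{-3T}$, of

$$\frac{\Phi_\mu(\mu^{-2}z)}{\max\{1,\|\Phi_\mu(\mu^{-2}z)\|\}} . \tag{8}$$

Step 2. Let $z$ be the point returned by Algorithm 2.1. Put $y_k=\mu^{-2}z$ and $x_k=P_C(y_k)$. Increase $k$ by one and go to Step 1.

**Remark 2.1** An *evaluation* is one call of $g$, which takes one value of $F$ and one projection. Repeated calls at the same point are counted and must give the same result. *Storage* is the largest number of bits held at any moment, including intermediate results of arithmetic and the argument and result of $g$. The internal work space of the subroutine for $g$ is not counted. The iterate $x_k$ is represented by $y_k$.

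**Remark 2.2** The algorithms above specify which points are generated. In the implementation of Section 3, the list and the matrices $H_j,U,B$ are not stored explicitly. The matrix $W$ is stored, but with only $O(T/n)$ bits per entry.

The first lemma is a version of the shallow-cut estimate.

**Lemma 2.1** *Let $\|\bar\xi\|\le1$ and start from $(p,W)=(0,I)$. Suppose that every cut satisfies*

$$\langle v,\bar\xi-p\rangle\le\tau\|W^\top v\|,\qquad\|W^\top v\|\ge\Gamma^{-3n}\|v\|. \tag{9}$$

*Then $\bar\xi\in E(p,W)$ and $\|W\|\le\Gamma^{4n^2}$ throughout, and there are fewer than $8T$ cuts.*

*Proof* We show by induction that $\bar\xi\in E(p,W)$ and $\|W^{-1}\|\le\Gamma^{3n}/\tau$. Write $\bar\xi=p+Wy$ with $\|y\|\le1$. By (9), $t=\langle u,y\rangle$ lies in $[-1,\tau]$. We have

$$\|(I-\tau uu^\top)^{-1}(y+\tau u)\|^2\le1-t^2+\frac{(t+\tau)^2}{(1-\tau)^2}\le1+5\tau^2,$$

because the middle expression is convex in $t$ and the bound holds at both endpoints. Therefore

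$$\|(W^+)^{-1}(\bar\xi-p^+)\|\le\frac{1+\frac52\tau^2}{1+4\tau^2}\le1-\tau^2 .$$

Next, $(I-\tau uu^\top)^{-2}\preceq I+uu^\top$, and $\|W^{-\top}u\|\le\Gamma^{3n}$ by (9). Hence

$$\|(W^+)^{-1}\|^2\le\frac{\|W^{-1}\|^2+\Gamma^{6n}}{(1+4\tau^2)^2}\le\frac{1+\tau^2}{(1+4\tau^2)^2}\cdot\frac{\Gamma^{6n}}{\tau^2}.$$

In particular, $\|(W^+)^{-1}\|\le\Gamma^{4n}$. The rounded pair thus has the form $p'=p^++W^+f$, $W'=W^+(I+G)$, with $\|f\|,\|G\|\le\Gamma^{-1}\le\tau^2/2$. It follows that

$$\|W'^{-1}(\bar\xi-p')\|\le\frac{1-\tau^2+\tau^2/2}{1-\tau^2/2}=1,\qquad \|W'^{-1}\|\le(1+\tau^2)\|(W^+)^{-1}\|\le\frac{\Gamma^{3n}}\tau .$$

This completes the induction.

Each cut multiplies $|\det W|$ by at most $\exp(-\tau+5n\tau^2)\le\exp(-\tau/2)$. All singular values of $W$ are at least $\Gamma^{-4n}$, so the number of cuts is at most $(2/\tau)4n^2\Delta\ln2<8T$. The same bound on the singular values and $|\det W|\le1$ give $\|W\|\le\Gamma^{4n^2}$. □

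**Lemma 2.2** *Suppose that (5) holds. Then the list always has fewer than $m$ records, and*

$$H_j\preceq5\Gamma^2H_{j-1},\qquad\Gamma^2\le\frac{\det H_j}{\det H_{j-1}}\le5\Gamma^2,\qquad\|H_j\|<2^{4T}. \tag{10}$$

*Every point formed in Step 3 satisfies*

$$\|z_j-\hat x\|_{H_{j-1}}\le\sqrt n\,\Gamma^{-2},\qquad\|z_j-\bar x\|_{H_{j-1}}\le7\Gamma, \tag{11}$$

*and every record satisfies*

$$|\langle a_j,\bar x-z_j\rangle|\le1,\qquad\|z_j-\bar x\|_{H_j}\le8\Gamma. \tag{12}$$

*After at most $9mT$ executions of Step 3, Algorithm 2.1 returns a point $z$ with $\langle g(z),z-\bar x\rangle\le2^{-T}$.*

*Proof* We argue by induction along the run, and verify (9) at the same time.

In Step 1, the minimized quadratic is nonnegative and has Hessian $2H_s$. By (12), its value at $\bar x$ is at most $s+1$. Thus $\|\bar x-o\|_{H_s}\le\sqrt m\le\Gamma$. By (3),

$$\Gamma\|\xi\|\le\|B\xi\|_{H_s}\le2\Gamma\|\xi\|\quad\text{for all }\xi. \tag{13}$$

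So $\bar\xi=B^{-1}(\bar x-o)$ has norm at most one.

For a cut in Step 2, the inclusion $\bar\xi\in E(p,W)$ and the inequality $\|p\|>2$ give

$$\|W^\top p\|\ge\langle p,p-\bar\xi\rangle\ge\|p\|.$$

Hence (9) holds. At the end of Step 2, (13) gives $\|\hat x-\bar x\|_{H_s}\le6\Gamma$.

In Step 3, the first inequality in (11) follows from (3). Each record $i$ with $s<i<j$ passed the test in Step 4 with the present pair $(p,W)$, so

$$|\langle a_i,\bar x-\hat x\rangle|\le\|W^\top B^\top a_i\|\le\tfrac12. \tag{14}$$

Thus $\|\hat x-\bar x\|_{H_{j-1}}\le6\Gamma+\sqrt n/2$, and the second inequality in (11) follows. If the algorithm returns $z_j$, then

$$\langle g(z_j),z_j-\bar x\rangle\le7\cdot2^{-T}/\Gamma\le2^{-T}.$$

Otherwise $2^{e_j}<2\Gamma^32^T$, and (5), (7) and (11) give

$$\|a_j\|\le4\Gamma^32^T,\qquad\langle a_j,\bar x-z_j\rangle\le14\Gamma^42^{-2T}\le\frac1\Gamma,\qquad|\langle a_j,z_j-\hat x\rangle|\le\frac{2\sqrt n}\Gamma. \tag{15}$$

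Suppose that Step 4 cuts with $v=B^\top a_j$. By (15),

$$\langle v,\bar\xi-p\rangle=\langle a_j,\bar x-\hat x\rangle\le3\sqrt n/\Gamma\le\tau/2<\tau\|W^\top v\| .$$

By (13), (10) and (7),

$$\|v\|\le2\Gamma\|a_j\|_{H_s^{-1}}\le4\Gamma^2(3\Gamma)^{n-1}\le\Gamma^{3n}/2 .$$

So (9) holds for this cut as well.

Suppose instead that the record is appended. Then (14) also holds for $i=j$, and (12) follows from (11) and (15). The first two assertions in (10) follow from (7) and the identity

$$\frac{\det H_j}{\det H_{j-1}}=1+\|a_j\|^2_{H_{j-1}^{-1}}=\bigl\|H_{j-1}^{-1/2}H_jH_{j-1}^{-1/2}\bigr\|.$$

Since $j\le m$, we have $\|H_j\|\le1+16m\Gamma^62^{2T}<2^{4T}$. Consequently $\Gamma^{2j}\le\det H_j<2^{4nT}$, which means $j<2nT/\Delta=m$. The induction is complete.

Step 1 is executed at most $m/n$ times. Each execution is followed by fewer than $8T$ cuts before the next one. Each passage through Step 2 is followed by at most $n$ executions of Step 3. This proves termination and the stated count. □

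The next lemma collects the standard estimates for the regularization path.

**Lemma 2.3** *Suppose that (A1) and (A2) hold, and let $D=\|x^*\|$. For $0<\mu\le1$ we have $\|x(\mu)\|\le D$ and*

$$\|F(x(\mu))\|+\operatorname{dist}(x(\mu),C)\le3D\sqrt\mu,\qquad\|x(\mu)-x^*\|^2\le2D\operatorname{dist}(x(\mu),C^*). \tag{16}$$

*Moreover, $x(\mu)\to x^*$ as $\mu\to0$.*

*Proof* Write $x=x(\mu)$. Monotonicity and the projection inequality give

$$\mu\langle x,x^*-x\rangle=\langle F(x)+x-P_C(x),x-x^*\rangle\ge\operatorname{dist}(x,C)^2 .$$

It follows that $\|x-x^*\|^2\le D^2-\|x\|^2$. Hence $\|x\|\le D$ and $\operatorname{dist}(x,C)\le D\sqrt\mu$. Since $\|F(x)\|\le\operatorname{dist}(x,C)+\mu D$, the first inequality in (16) holds. The second follows from $D\le\|x\|+\operatorname{dist}(x,C^*)$.

By the first inequality and continuity, every accumulation point of the bounded path as $\mu\to0$ lies in $C^*$. The second inequality then gives convergence to $x^*$. □

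We can now prove global convergence.

**Theorem 2.1** *Suppose that (A1) and (A2) hold. Then Algorithm 2.2 is well defined and $x_k\to x^*$. For all sufficiently large $k$,*

$$\|x_k-x^*\|\le\|x(\mu_k)-x^*\|+\mu_k. \tag{17}$$

*Proof* Fix $k$, and write $\mu=\mu_k$ and $y=y_k$. The point $\bar x=\mu^2x(\mu)$ has norm at most $\mu\|\Phi_0(0)\|\le1$. The rest of (5) follows from (8) and the monotonicity of $\Phi_\mu$. So Lemma 2.2 applies.

Put $r=\|y-x(\mu)\|$ and $\beta=\max\{1,\|\Phi_\mu(y)\|\}$. Since $2^{-T}=\mu^8$, we obtain

$$\mu r^2\le\langle\Phi_\mu(y),y-x(\mu)\rangle\le\mu^{-2}\beta\,(2^{-T}+7\Gamma2^{-3T})\le2\mu^6\beta. \tag{18}$$

Let $M\ge1$ bound $\|\Phi_\nu(x)\|$ for $0\le\nu\le1$ and $\|x\|\le D+1$. If $\beta>1$, monotonicity at the points $y$ and $x(\mu)+\Phi_\mu(y)/\beta$ gives

$$\beta\le\langle\Phi_\mu(y),y-x(\mu)\rangle+M(r+1)\le\beta/2+M(r+1).$$

Thus $\beta\le2M(r+1)$, which also holds when $\beta=1$. Now (18) yields $r^2\le4M\mu^5(r+1)$, so $r\le\mu$ for large $k$. Since $P_C$ is nonexpansive, (17) follows. Lemma 2.3 gives $x_k\to x^*$. □

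## 3 Convergence rate

For the rate we need one further condition at the limit $x^*$.

**Assumption 3.1** There are $c,\delta>0$ and $q\ge1$ such that

$$c\operatorname{dist}(x,C^*)^q\le\|F(x)\|+\operatorname{dist}(x,C)\quad\text{whenever }\|x-x^*\|\le\delta .$$

The first inequality in (2), imposed near $x^*$, implies this with $q=1$. The algorithm does not use $c$, $\delta$ or $q$.

The main task is to carry out Algorithm 2.1 in $O(nT)$ bits while multiplying the number of evaluations by a factor independent of $T$. We begin with the arithmetic.

A *routine* is a straight-line program of $\mathrm{poly}(n)$ operations on integers of $\mathrm{poly}(n)\Delta$ bits. The permitted operations are addition, subtraction, multiplication, the integer part of a quotient, sign, bit length, and $a\mapsto2^a$. Rational numbers are represented by pairs of integers, and case distinctions are expressed through signs.

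Fraction-free Gaussian elimination uses polynomially many operations, and its intermediate entries are minors of the input matrix [17]. Hence routines can compute, from the records, the matrices $H_j$, their inverses and triangular factors, the inverses of these factors, and the exponents $\lambda_l(H_j)$. A bounded number of further matrix products keeps the bit lengths within $\mathrm{poly}(n)\Delta$, without any reduction of fractions.

**Lemma 3.1** *Any $\Delta$ consecutive bits of a result of a routine can be computed with $O(\Delta)$ bits of work space and $2^{\mathrm{poly}(n)}$ requests, each for at most $\Delta$ consecutive bits of an input.*

*Proof* Choose $S=\mathrm{poly}(n)$, $S\ge2$, so that the routine has at most $S$ operations on integers of at most $S\Delta$ bits. Put $b=\lfloor\Delta/S^2\rfloor$.

We first remove the long divisions. Consider $\lfloor a/d\rfloor$, where $d>0$ has bit length $h$. Put

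$$d'=\lfloor2^{b-h}d\rfloor+1,\qquad y=\lfloor2^{2b}/d'\rfloor,\qquad\theta=1-2^{-b-h}dy .$$

Then $0<\theta\le2^{2-b}$, and the division defining $y$ has operands of $O(b)$ bits. Let $J$ be the least integer with $2^J(b-2)\ge S\Delta$, so that $2^J=O(S^3)$. The dyadic number

$$2^{-b-h}ay\prod_{t=0}^{J-1}\bigl(1+\theta^{2^t}\bigr)=\frac ad\bigl(1-\theta^{2^J}\bigr)$$

differs from $a/d$ by less than one. Its integer part can be corrected to $\lfloor a/d\rfloor$ by two sign tests. We thus obtain a program of $O(S\log S)$ operations on integers of $O(S^4\Delta)$ bits. Each remaining division is a binary shift or has operands of $O(b)$ bits.

Write these integers in two's complement with $N=O(S^6)$ digits in base $2^b$. One digit of the result of an operation can be found with $O(N^2)$ requests for digits of its operands and $O(b+\log(Nb))=O(b)$ bits of work space. For a sum, difference or product, proceed column by column from the lowest digit, keeping only the current column sum and the carry. Signs, bit lengths, powers of two and shifts need only a scan of the operands. Short divisions are done directly.

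Serve these requests recursively, without saving intermediate results. The recursion has depth $O(S\log S)$. It therefore occupies $O(bS\log S)=O(\Delta)$ bits and makes $N^{O(S\log S)}$ requests to the inputs. Repeat this for the $O(S^2)$ digits that contain the desired bits. □

We next describe the points $z_j$ by their low-order digits. Say that $i$ and $j$ lie in the same *block* if $\lceil i/n\rceil=\lceil j/n\rceil$. Let $z_j$ be a record point or the current point of Step 3. For $0\le i<j$, put

$$(H_{ij},t_{ij})=\begin{cases}(H_{i-1},\ n+1-2\Delta)&\text{if $i$ and $j$ lie in the same block},\\ (H_i,\ 2\Delta)&\text{otherwise}.\end{cases}$$

Let $\sigma_{ij}$ consist of the exponents $\lambda_l(H_{j-1})$ and the residues

$$[z_j]_l\ \bmod\ 2^{\,t_{ij}+2-\lambda_l(H_{ij})},\qquad l=1,\dots,n. \tag{19}$$

We call $\sigma_{j-1,j}$ the *key* of $z_j$. Finally, define weights by $w_i=(n+1)\Delta$ if $n$ divides $i$, and $w_i=\Delta$ otherwise. Then

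$$w_0+\dots+w_{m-1}=2m\Delta=4nT. \tag{20}$$

**Lemma 3.2** *Suppose that (5) holds. Then $\sigma_{ij}$ occupies $O(w_i+\dots+w_{j-1})$ bits, and a routine computes $z_j$ from $\sigma_{ij}$ and the records $1,\dots,i$.*

*Proof* The coordinate $[z_j]_l$ is a multiple of $2^{-\lambda_l(H_{j-1})-2\Delta}$. Its residue (19) therefore takes

$$\lambda_l(H_{j-1})-\lambda_l(H_{ij})+t_{ij}+2\Delta+2$$

bits. By (4) and (10), the differences of exponents sum to at most $(j-i)(\Delta+2)+n$. The other terms sum to $n(n+3)\le\Delta$ if $i$ and $j$ lie in the same block. Otherwise they sum to $n(4\Delta+2)$, and one of $i,\dots,j-1$ is divisible by $n$. The stored exponents and the field lengths take $O(n\log T)=O(\Delta)$ bits. This proves the size bound.

For the second assertion, we claim that

$$\|z_j-z_i\|_{H_{ij}}\le2^{t_{ij}}. \tag{21}$$

If $i$ and $j$ lie in the same block, both points were obtained from the same $\hat x$, because Step 4 deletes an unfinished block whenever $\hat x$ changes. Then (11) gives

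$$\|z_j-z_i\|_{H_{i-1}}\le2\sqrt n\,\Gamma^{-2}\le2^{t_{ij}}.$$

Otherwise, (11), (12) and $\|\bar x\|\le1$ give

$$\|z_j-z_i\|_{H_i}\le\|z_j-\bar x\|_{H_{j-1}}+\|z_i-\bar x\|_{H_i}\le15\Gamma\le\Gamma^2 .$$

Let $U$ be the triangular factor of $H_{ij}$. By (3) and (21),

$$\Bigl|[z_j]_l-[z_i]_l+\sum_{t>l}U_{lt}\bigl([z_j]_t-[z_i]_t\bigr)\Bigr|<2^{\,t_{ij}+1-\lambda_l(H_{ij})}.$$

Once the coordinates of $z_j$ with index above $l$ are known, this confines $[z_j]_l$ to a known open interval whose length is the modulus in (19). The residue then determines $[z_j]_l$ by one rounding. Doing this for $l=n,\dots,1$ is a routine. It uses only $\sigma_{ij}$, $z_i$ and $H_{ij}$. □

The following lemma is the central step.

**Lemma 3.3** *There is a number $K_n\le2^{\mathrm{poly}(n)}$, depending only on $n$, such that under (5) Algorithm 2.1 can be carried out with $O(nT)$ bits of storage and at most $K_nT$ evaluations.*

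*Proof* *Stored data.* We store $s$, $j$, $p$, $W$, the exponents $e_i$, and the keys of the record points and of the current point. By Lemma 3.2 and (20), the keys and exponents take $O(nT)$ bits. By Lemma 2.1, $\|W\|\le\Gamma^{4n^2}$ and $\|p\|\le1+\|W\|$. So the entries of $p$ and $W$ have $O(n^2\Delta)$ bits each, and $O(n^4\Delta)=O(nT)$ bits in total.

*Recovering a record.* We define a procedure $\mathrm{Read}(j)$ that returns up to $\Delta$ requested consecutive bits of a coordinate of $z_j$ or $g(z_j)$.

It starts with a copy of the key $\sigma_{j-1,j}$. For $i=j-1,\dots,1$, it computes $\sigma_{i-1,j}$ from $\sigma_{ij}$ and then erases $\sigma_{ij}$. By Lemma 3.2, this conversion is a routine whose other inputs are the records $1,\dots,i$. It is executed by Lemma 3.1, and a request concerning record $i'\le i$ is served by $\mathrm{Read}(i')$. In particular, $z_j$ is not written out during a conversion.

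At the end, $\sigma_{0j}$ gives $z_j$ coordinate by coordinate, since $H_0=I$ and $z_0=0$. The procedure writes out $z_j$, evaluates $g(z_j)$, returns the requested bits, and erases its work space. This last part takes $O(nT)$ bits and makes no recursive call.

*Storage of the recursion.* At any moment, the unfinished calls have indices $j_1>j_2>\dots>j_r$. For $t<r$, the call $\mathrm{Read}(j_t)$ is in a conversion with index $i\ge j_{t+1}$. It holds $\sigma_{i,j_t}$, part of $\sigma_{i-1,j_t}$, and the work space of Lemma 3.1. By Lemma 3.2, these take

$$O\bigl(w_{j_{t+1}-1}+w_{j_{t+1}}+\dots+w_{j_t-1}\bigr)$$

bits. Each weight occurs in at most two of these sums. By (20), all waiting calls together take $O(nT)$ bits. The innermost call also takes $O(nT)$ bits.

*Cost of the recursion.* A call performs fewer than $m$ conversions, each with $\mathrm{poly}(n)\Delta$ bits of output. It therefore makes at most $Q=2^{\mathrm{poly}(n)}$ direct recursive calls. The depth is at most $m$. So one call causes at most $(Q+1)^m=2^{\mathrm{poly}(n)}$ evaluations, a bound independent of $T$.

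*Executing the algorithm.* In Step 3, a routine computes the key of $z_j$ from $p$ and the records $1,\dots,j-1$. The quantities $o$, $B$, $\hat x$ and $H_{j-1}$ occur only inside this routine. Once the key is stored, $\mathrm{Read}(j)$ is available.

Further routines compute $e_j$ and the outcomes of the tests in Steps 3 and 4, by comparing squared norms. For a cut, a routine computes $W^\top v/\|W^\top v\|_\infty$ to $O(n^2\Delta)$ binary places. Since $\|W\|\le\Gamma^{4n^2}$, this suffices to carry out (6) to the required accuracy. That computation uses ordinary arithmetic in $O(n^4\Delta)$ bits and no evaluations.

All these routines are executed by Lemma 3.1, with requests served by $\mathrm{Read}$. The returned point is written out by the same procedure. Each execution of Steps 3–5, and each cut, thus costs $2^{\mathrm{poly}(n)}$ evaluations. Lemmas 2.1 and 2.2 bound their number by $O(mT)$, which completes the proof. □

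We now obtain the main result.

**Theorem 3.1** *Suppose that (A1), (A2) and Assumption 3.1 hold, and implement Algorithm 2.2 as in Lemma 3.3.*

(i) *Let $x_{k(N)}$ be the last iterate completed within $N$ evaluations. There is a constant $A$, depending on the problem and on $\Delta_0$, such that*

$$\|x_{k(N)}-x^*\|\le A\,2^{-N/(128qK_n)}$$

*whenever $k(N)$ is defined. Thus the convergence is $R$-linear in the number of evaluations, with a factor depending only on $n$ and $q$.*

(ii) *For every sufficiently small $\varepsilon>0$, an iterate with $\|x_k-x^*\|\le\varepsilon$ is produced with $O(qK_n\log(1/\varepsilon))$ evaluations and $O(qn\log(1/\varepsilon))$ bits of storage.*

*Proof* By Lemma 2.3, Assumption 3.1 applies at $x(\mu)$ for small $\mu$. Together with (16), it gives

$$\|x(\mu)-x^*\|^2\le2D\bigl(3D\sqrt\mu/c\bigr)^{1/q}.$$

By (17), there is therefore a constant $A\ge1$ such that

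$$\|x_k-x^*\|\le A\mu_k^{1/(4q)}=A\,2^{-T_k/(32q)}\quad\text{for all }k. \tag{22}$$

Since $T_{k+1}=2T_k$, Lemma 3.3 shows that $x_k$ is completed within $2K_nT_k$ evaluations in total. Only the latest iterate is retained between stages, so the storage up to that moment is $O(nT_k)$.

If $k=k(N)$, then $N<2K_nT_{k+1}=4K_nT_k$, and (i) follows from (22).

For (ii), let $\log(1/\varepsilon)\ge\max\{T_0,\log A\}$. Take the first $k$ with $T_k\ge64q\log(1/\varepsilon)$. Then $T_k<128q\log(1/\varepsilon)$, and (22) gives $\|x_k-x^*\|\le A\varepsilon^2\le\varepsilon$. □

**Corollary 3.1** *Suppose that (A1) and (A2) hold, and that $C$ and the graph of $F$ are subanalytic, for example semialgebraic. Then the conclusions of Theorem 3.1 hold for some $q\ge1$.*

*Proof* We use the Łojasiewicz inequality [18, Theorem 6.4]. It states that if $f_1,f_2$ are continuous subanalytic functions on a compact subanalytic set and $f_1^{-1}(0)\subseteq f_2^{-1}(0)$, then $|f_1|\ge c|f_2|^q$ for some $c,q>0$. Apply it to $f_1=\|F\|+\operatorname{dist}(\cdot,C)$ and $f_2=\operatorname{dist}(\cdot,C^*)$ on the closed unit ball around $x^*$. Since $f_2\le1$ there, we may take $q\ge1$. □

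**Remark 3.1** Lemmas 2.2 and 3.3 also apply to the feasibility problem of [12]. Let a convex subset of the unit ball contain a ball of radius $\varepsilon$ with center $\bar x$, and let a fixed separation oracle be given. Put $g=0$ on the set. Elsewhere, let $g$ be the outward unit normal returned by the oracle, rounded as in Algorithm 2.2.

If $2^{1-T}<\varepsilon$, every infeasible point of Step 3 satisfies $\langle g(z),z-\bar x\rangle>2^{-T}$. The returned point is therefore feasible. For $\log(1/\varepsilon)\ge16n^3\Delta^*(n)$, this takes $O(n\log(1/\varepsilon))$ bits and $2^{\mathrm{poly}(n)}\log(1/\varepsilon)$ oracle calls.

## 4 Examples

The size of $K_n$ rules out a meaningful numerical comparison. We give three examples instead. The first separates Theorem 3.1 from the result of [1]. The other two are the standard counting and bisection arguments, and they show that neither order in Theorem 3.1(ii) can be improved for $q=1$.

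**Problem 1** Let $F(x)=x^3$ and $C=[-1,1]$. Assumption 3.1 holds with $q=3$, so Theorem 3.1 applies. The second method of [1] has bounded step sizes, so $|x_{k+1}-x_k|$ is at most a constant times $|x_k|^3$. From any sufficiently small nonzero starting point, its iterates never vanish and cannot converge linearly.

**Problem 2** Let $C=\mathbb R^n$ and $F(x)=x-a$, with $\|a\|\le1$. A deterministic method whose answer is encoded in at most $b$ bits has fewer than $2^{b+1}$ possible answers. If it attains error $\varepsilon$ for every $a$, the $\varepsilon$-balls around these answers cover the unit ball. Hence $b+1\ge n\log(1/\varepsilon)$, and the storage bound has the optimal order.

**Problem 3** Let $C=\mathbb R^n$, and consider any deterministic method that uses values of $F$. Fix a unit vector $u$, and put $s_0=0$ and $r_N=8^{-N}$. Given the $N$th evaluation point $p_N$, choose $s_N=s_{N-1}\pm\frac14r_{N-1}u$ so that $\|p_N-s_N\|\ge2r_N$. With $\psi(t)=\min\{1,\max\{0,2-2t\}\}$, define

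$$F(x)=x-\sum_{N\ge1}(s_N-s_{N-1})\,\psi\bigl(\|x-s_{N-1}\|/r_{N-1}\bigr).$$

The ball of radius $r_N$ around $s_N$ lies within distance $3r_{N-1}/8$ of $s_{N-1}$. Hence all terms after the $N$th vanish at $p_N$, and the definition is consistent with the run of the method.

The terms of the sum are $\frac12$-Lipschitz and vary on disjoint spherical shells. So the sum is $\frac12$-Lipschitz, and $F$ is strongly monotone and Lipschitz continuous. Its zero is $x^*=\lim s_N$, and $\|p_N-x^*\|\ge8^{-N}$ for every $N$. Reported iterates may be counted among the evaluation points. Thus no deterministic method can guarantee better than linear convergence per evaluation, even under (2).

## 5 Conclusions

For solvable constrained equations with a continuous monotone mapping on $\mathbb R^n$, we have given a globally convergent derivative-free method. Under a Hölder error bound at its limit, it converges $R$-linearly without any Lipschitz condition. At high accuracy it needs only $O(qn\log(1/\varepsilon))$ bits. This extends the combination of low storage and linear convergence obtained in [1] to non-Lipschitz and degenerate problems, including all those with subanalytic data.

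The method is not intended to replace spectral gradient projection methods in practice. Whether the factor $2^{\mathrm{poly}(n)}$ can be substantially reduced with the same storage remains open.
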